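\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\xR}{\mathcal{R}}
\newcommand{\Var}{\mathcal{V}\m{ar}}
\newcommand{\Val}{\mathcal{V}\m{al}}
\newcommand{\Inst}{\mathcal{I}\m{nst}}
\newcommand{\Sol}{\mathcal{S}\m{ol}}
\newcommand{\ite}{\m{ite}}
\newcommand{\mul}{\m{mul}}
\newcommand{\bit}{\m{bit}}
\newcommand{\dv}{\mathbin{\m{div}}}
\newcommand{\cs}{\mathbf{s}}
\newcommand{\ct}{\mathbf{t}}
\newcommand{\cu}{\mathbf{u}}

\title{A Sharp Threshold for Simplifying Existentially Constrained Terms
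over Linear Integer Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most general rewriting of existentially constrained terms, introduced by
Takahata, Sch\"opf, Nishida and Aoto, enlarges the constraint in every step and
never discards a bound variable. The intended remedy is to simplify constraints
by equivalence transformations. We determine how many bound variables can be
removed in this way over linear integer arithmetic with if-then-else and
division by constants. Every satisfiable constrained term with $d$ logical
variables can be transformed in polynomial time into an equivalent one with at
most $d$ bound variables. This is optimal for every $d \ge 1$. A fixed
terminating and confluent system of two rules reaches, in $d(n+1)$ steps, a term
with $d$ logical variables for which every equivalent term with $k<d$ bound
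variables has a constraint of size at least $(d-k)2^{n-1}$, even with binary
numerals and shared subterms. With two more rules, depending on $d$, we obtain a
reachability goal for which most general rewriting cannot avoid this bound even
by generalizing terms. Without if-then-else there is no such threshold: a reduct
with one logical variable needs $\Theta(n/\log n)$ bound variables for
polynomial size. Finally, no simplification within linear integer arithmetic
shrinks the constraint of that reduct by more than a constant factor.
\end{abstract}

\section{Introduction}

Logically constrained term rewrite systems (LCTRSs)~\cite{KN13} combine term
rewriting with built-in data, such as integers, by guarding each rule with a
formula. Methods for analyzing them, among them confluence
criteria~\cite{SM23} and rewriting induction~\cite{FKN17}, rewrite
\emph{constrained terms}. These consist of a term and a formula and stand for
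sets of terms. In the original definition, a rewrite step may be preceded and
followed by an arbitrary equivalence transformation, which makes the relation
hard to implement.

Takahata, Sch\"opf, Nishida and Aoto~\cite{TSNA25} addressed this problem with
\emph{most general rewriting}. It works on existentially constrained terms,
which have two kinds of variables ranging over values. \emph{Logical} variables
occur in the term, whereas \emph{bound} variables occur only in the constraint
and are existentially quantified there. For left-linear and left-value-free
rules, most general steps commute with equivalence, so that all equivalence
transformations can be postponed. The price is that each step conjoins a fresh
copy of the guard to the constraint, and that a variable, once bound, stays in
the constraint~\cite[Lemma~3.9]{TSNA25}. Takahata et al.\ expect this growth to
be harmless in implementations, because constraints can be simplified between
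steps~\cite[Remark~3.11]{TSNA25}. Often this works very well.

\begin{example}
\label{ex:easy}
With the rule $\m{f}(x) \to \m{f}(y)~[y = x+2]$, a sequence of $n$ most general
steps leads from $\m{f}(x_0)~[0 \le x_0]$ to
\[
\m{f}(x_n)~[\exists x_0,\dots,x_{n-1}.\
0 \le x_0 \land x_1 = x_0+2 \land \dots \land x_n = x_{n-1}+2].
\]
This term is equivalent to $\m{f}(x_n)~[2n \le x_n]$, which has no bound
variable and has size $O(\log n)$.
\end{example}

An equally ordinary computation behaves differently.

\begin{example}
\label{ex:hard}
Shift-and-add multiplication by an $n$-bit number is a loop of $n$ iterations,
and two rules with linear guards describe it. Apply it to $d$ unknown integers,
with a common unknown multiplier between $2$ and $2^n+1$. Most general rewriting
produces a list $\langle x_1,\dots,x_d\rangle$ of $d$ logical variables. Its
constraint has $\Theta(dn)$ bound variables and says that $x_1,\dots,x_d$ have a
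common divisor between $2$ and $2^n+1$.
\end{example}

Removing \emph{all} bound variables from formulas of this kind is known to cost
exponential size~\cite{HKMMZ24}. But an equivalence transformation is free to
keep some bound variables, or to replace them by entirely different ones. This
raises the question of how many it has to keep.

In this paper we answer the question for linear integer arithmetic with
if-then-else and division by constants, with numerals written in binary. The
answer is the number of logical variables.

\begin{enumerate}
\item Every satisfiable constrained term with $d$ logical variables can be
transformed in polynomial time into an equivalent one with at most $d$ bound
variables (Theorem~\ref{thm:upper}).

\item In Example~\ref{ex:hard}, every equivalent term with $k<d$ bound variables
has a constraint of size at least $(d-k)2^{n-1}$, and size $O((d-k)2^n+kn^2)$ is
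attainable for all $k\le d$ (Theorem~\ref{thm:threshold}). Thus, for fixed $d$,
going one variable below $d$ costs as much as eliminating all of them, up to a
constant factor. The bound applies to the original form of constrained rewriting
too.

\item One might hope to escape by passing to a more general constrained term
instead of an equivalent one. For each $d$ we give a system of four rules and a
family of reachability goals such that every derivation by most general steps
and generalizations contains a term that is subject to the same lower bound
(Theorem~\ref{thm:generalization}).

\item If-then-else is essential for the first result. Without it, the case $d=1$
of Example~\ref{ex:hard} requires size at least $2^{(n-3)/(k+1)}$ with $k$ bound
variables, while size $O(n2^{n/k})$ suffices for $1\le k\le n$
(Theorem~\ref{thm:tradeoff}). With or without it, size $\Omega(n)$ is necessary.
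So in this case the unsimplified constraint of most general rewriting is already
optimal up to a constant factor (Theorem~\ref{thm:linear}).
\end{enumerate}

All lower bounds are unconditional and allow subterms to be shared. They use the
doubly exponential periods of Haase et al.~\cite{HKMMZ24}, and the upper bound
uses a result on integer programs from the same paper. The main new ingredient
is Lemma~\ref{lem:prime}: to express that a prime divides $d$ independent
numbers, a constraint needs $d$ resources, each of which is a bound variable or
a division by a multiple of that prime. A bound variable can serve all primes at
once, but a division serves only the prime factors of its divisor.

After the preliminaries in Section~\ref{sec:prelim}, we prove the upper bound in
Section~\ref{sec:upper}. Section~\ref{sec:mul} makes Example~\ref{ex:hard}
precise, and Section~\ref{sec:lower} proves the matching lower bound.
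Generalization is treated in Section~\ref{sec:gen}, and constraints without
if-then-else in Section~\ref{sec:noite}. We discuss related work in
Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}. Two
routine proofs are given in the appendix.

\section{Preliminaries}
\label{sec:prelim}

We assume the basic notions of term rewriting and follow~\cite{TSNA25} for
constrained terms.

\paragraph{Linear Constraints}
The theory is fixed throughout the paper. Its sorts are $\m{Int}$ and
$\m{Bool}$, and its set $\Val$ of values consists of the integers and the truth
values. The other theory symbols are addition, multiplication $c\cdot t$ by each
integer $c$, division $t \dv c = \lfloor t/c\rfloor$ by each integer $c\ge1$,
the \emph{comparisons} $t \le u$ and $t = u$ of integers, the Boolean
connectives, and
$\ite\colon \m{Bool}\times\m{Int}\times\m{Int}\to\m{Int}$ for if-then-else. A
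\emph{constraint} is a term of sort $\m{Bool}$ built from theory symbols and
variables. We write $t \bmod c$ for $t+(-c)\cdot(t\dv c)$, and $\bit_h(t)$ for
$(t \dv 2^h) \bmod 2 = 1$.

The numeral $c$ and the symbols for multiplication and division by $c$ have
weight $1+\lceil\log_2(|c|+1)\rceil$. Variables and all other symbols have
weight $1$. The \emph{size} $|\varphi|$ is the total weight of all symbol
occurrences in $\varphi$. The \emph{shared size} $\|\varphi\|$ is the total
weight of the root symbols of the distinct subterms of $\varphi$. Since
$\|\varphi\|\le|\varphi|$, we state upper bounds for $|\varphi|$ and lower
bounds for $\|\varphi\|$. By $Q(\varphi)$ we denote the product of the divisors
$c$ over all distinct subterms $t \dv c$ of $\varphi$. These notations apply to
integer terms too. Clearly,
\begin{equation}
\label{eq:Q}
\log_2 Q(\varphi)\le\|\varphi\|.
\end{equation}

\paragraph{Existentially Constrained Terms}
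An \emph{existentially constrained term}~\cite{TSNA25b}, or constrained term for
short, has the form $\cs=\Pi X.\ s~[\exists\vec y.\ \varphi]$. Its \emph{bound
variables} $\vec y$ occur in $\varphi$ but not in $s$. The set
$X\subseteq\Var(s)$ of its \emph{logical variables} consists of variables of
theory sorts and contains all other variables of $\varphi$. A substitution
$\sigma$ is \emph{$X$-valued} if $\sigma(X)\subseteq\Val$. The set $\Inst(\cs)$
of \emph{instances} of $\cs$ consists of the terms $s\sigma$ such that $\sigma$
is $X$-valued and makes $\exists\vec y.\ \varphi$ true. We call $\cs$
\emph{satisfiable} if it has an instance. If $\Inst(\cs)=\Inst(\ct)$, then $\cs$
and $\ct$ are \emph{equivalent}, written $\cs\sim\ct$. If
$\Inst(\cs)\subseteq\Inst(\ct)$, then $\ct$ is a \emph{generalization} of $\cs$.

\paragraph{Rewriting Constrained Terms}
A rule has the form $\rho\colon\Pi Z.\ \ell\to r~[\pi]$, where $Z$ is a set of
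variables of theory sorts with
$\Var(\pi)\cup(\Var(r)\setminus\Var(\ell))\subseteq Z\subseteq\Var(\ell,r,\pi)$.
We omit $\Pi Z$ if $Z$ contains all variables of the rule. The rule is
\emph{left-linear} if $\ell$ is linear, and \emph{left-value-free} if $\ell$
contains no value. It rewrites a term $s[\ell\tau]_\nu$ to $s[r\tau]_\nu$
whenever $\tau$ is $Z$-valued and $\pi\tau$ is true. Every LCTRS implicitly
contains the calculation rules $f(\vec x)\to y~[y=f(\vec x)]$ for the non-value
theory symbols $f$. We do not count these among its rules.

Let $\cs=\Pi X.\ s~[\exists\vec y.\ \varphi]$ be satisfiable, and let $\rho$ be
left-linear and renamed apart from $\cs$. Suppose that $s|_\nu=\ell\gamma$,
where $\gamma$ has domain $\Var(\ell)$ and maps $\Var(\ell)\cap Z$ into
$\Val\cup X$. Suppose also that
$(\exists\vec y.\ \varphi)\Rightarrow(\exists\vec z.\ \pi\gamma)$ is valid,
where $\vec z$ lists $\Var(\pi)\setminus\Var(\ell)$. Then there is a \emph{most
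general step}
\[
\cs\ \to\ \Pi Y.\ t~[\exists\vec w.\ \varphi\land\pi\gamma],
\]
where $t=s[r\gamma]_\nu$, the list $\vec w$ consists of the variables of
$\varphi\land\pi\gamma$ that do not occur in $t$, and
$Y=(\Var(r)\setminus\Var(\ell))\cup(X\cap\Var(t))$.

The original formalism~\cite{KN13} uses pairs $s~[\varphi]$. We read them as
constrained terms in which a variable of $\varphi$ is logical if it occurs in
$s$, and bound otherwise. An \emph{original step} has the form
$s[\ell\tau]_\nu~[\varphi]\to s[r\tau]_\nu~[\varphi]$, where $\varphi$ is
satisfiable, $\tau(Z)\subseteq\Val\cup\Var(\varphi)$, and
$\varphi\Rightarrow\pi\tau$ is valid.

We need the following description of steps in terms of instances. Such
descriptions are studied in~\cite{ANS26}; the appendix contains a proof of this
one.

\begin{lemma}[Steps and Instances]
\label{lem:instances}
\leavevmode
\begin{enumerate}
\item If $\cs\to\ct$ is a most general step with rule $\rho$ at position $\nu$,
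then every instance of $\cs$ can be rewritten by $\rho$ at $\nu$, and
$\Inst(\ct)$ is the set of all terms obtained in this way.
\item If $\ct$ is obtained from $\cs$ by a sequence of most general steps,
original steps and equivalence transformations, then every instance of $\cs$
rewrites in zero or more steps to an instance of $\ct$, and every instance of
$\ct$ is reached in this way.
\end{enumerate}
\end{lemma}

\paragraph{Integer Programs and Primes}
We use two known results. The first bounds the dependence of a solution of an
integer program on its right-hand side. The second is a weak form of Chebyshev's
estimates; see, e.g.,~\cite{RS62}.

\begin{proposition}[{\cite[Proposition~4.1]{HKMMZ24}}]
\label{prop:param}
Let $A$ be an integer matrix with $N$ columns whose subdeterminants have
absolute value at most $\Delta$, where $\Delta \ge 1$, and let $g$ be an integer
vector. If $Av\le g$ has an integer solution, then it has an integer solution
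$v=Dg+f$ with a rational matrix $D$ and a rational vector $f$ whose numerators
and denominators have absolute value at most $\Delta$ and $N\Delta^2$,
respectively.
\end{proposition}

\begin{proposition}
\label{prop:primes}
For $N\ge2$, there are $O(N/\log N)$ primes $p\le N$, and their product is at
least $2^{N/2}$.
\end{proposition}

\section{Reducing Bound Variables to the Number of Logical Variables}
\label{sec:upper}

In this section we show that $d$ logical variables never call for more than $d$
bound variables. The first step is to see that witnesses can be described by $d$
unbounded integers and polynomially many bits. The floor of a vector is taken
componentwise.

\begin{lemma}[Affine Witnesses]
\label{lem:witness}
There is a polynomial $\beta$ with natural coefficients for which the following
holds. Let $\varphi$ be a constraint whose integer variables are
$y_1,\dots,y_k$ and some of $x_1,\dots,x_d$. Fix values for its Boolean
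variables and fix $x\in\ZZ^d$. If $\varphi(x,y)$ holds for some $y\in\ZZ^k$,
then it holds for some
\[
y=M\lfloor x/q\rfloor+b,
\]
where $q\ge1$ is an integer, and the entries of $M\in\ZZ^{k\times d}$ and
$b\in\ZZ^k$ have absolute value less than $2^{\beta(\|\varphi\|)}$.
\end{lemma}

\begin{proof}
We may assume $k\ge1$. Let $L=\|\varphi\|$ and fix a satisfying $y$. Take a new
unknown $v_t$ for each non-variable integer subterm $t$, and let $v_t=t$ for a
variable $t$. For the subterms of the respective forms, write down the
conditions
\[
v_c=c,\qquad v_{t+u}=v_t+v_u,\qquad v_{c\cdot t}=c\,v_t,\qquad
0\le v_t-c\,v_{t\dv c}\le c-1 .
\]
For a subterm $\ite(\chi,t,u)$, equate its unknown with $v_t$ or with $v_u$,
according to the truth value of $\chi$ under the fixed valuation. For a
comparison of $t$ and $u$, add the one among $v_t-v_u\le-1$, $v_t=v_u$ and
$v_t-v_u\ge1$ that holds under this valuation.

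For the fixed $x$, the resulting system has an integer solution. By induction on
subterms, in every integer solution each $v_t$ is the value of $t$, and each
Boolean subterm has the same truth value as under the fixed valuation. Hence
every integer solution satisfies $\varphi$.

Write the system as $Av\le Hx+e$. It has at most $2L$ rows and at most $L$
unknowns, $H$ has at most $L$ nonzero columns, and all entries of $A$, $H$ and
$e$ have absolute value at most $2^L$. Proposition~\ref{prop:param} with
$\Delta=(L2^L)^L$ yields an integer solution $v=D(Hx+e)+f$. Let
$q\le\Delta^{2L^2}$ be the product of the positive denominators of the entries
of $D$, and write $x=q\lfloor x/q\rfloor+x'$ with $0\le x'_j<q$. Then
\[
v=(qDH)\lfloor x/q\rfloor+\bigl(D(Hx'+e)+f\bigr).
\]
The matrix $qDH$ is integral. The second summand is integral as well, because
$v$ is. The entries of both are bounded by $2^{O(L^4)}$, independently of $x$.
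Their rows for $y_1,\dots,y_k$ form $M$ and $b$.
\end{proof}

The next substitution stores $M$ and $b$ in the low-order bits of one variable.
It uses $\ite$ to multiply an unbounded integer by a bit.

\begin{definition}[Packing Substitution]
\label{def:packing}
Let $y_1,\dots,y_k$ be integer variables and let $d,B\ge0$. Put
$K=k(d+1)(B+1)$, and number the triples $(i,j,h)$ with $1\le i\le k$,
$0\le j\le d$ and $0\le h\le B$ bijectively by
$\#(i,j,h)\in\{0,\dots,K-1\}$. Take fresh integer variables
$z_1,\dots,z_{\max(d,1)}$ and define the terms
\[
w_0=1,\qquad w_1=z_1\dv 2^K,\qquad w_j=z_j\quad(2\le j\le d).
\]
Let $c_h=2^h$ for $h<B$, and $c_B=-2^B$. The \emph{packing substitution}
$\theta$ is given by
\[
\theta(y_i)=\sum_{j=0}^{d}\sum_{h=0}^{B}
\ite\bigl(\bit_{\#(i,j,h)}(z_1),\ c_h\cdot w_j,\ 0\bigr).
\]
\end{definition}

\begin{theorem}[Reduction of Bound Variables]
\label{thm:upper}
Every satisfiable constrained term $\Pi X.\ s~[\exists\vec y.\ \varphi]$ can be
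transformed in polynomial time into an equivalent constrained term
$\Pi X.\ s~[\exists\vec z.\ \psi]$ with at most $|X|$ bound variables.
\end{theorem}

\begin{proof}
If $X=\varnothing$, then $\exists\vec y.\ \varphi$ is a true sentence, and we
replace it by $\m{true}$. If $\vec y$ is empty, there is nothing to do.
Otherwise, replace each bound Boolean variable by $y=0$ for a new bound integer
variable $y$. Let $y_1,\dots,y_k$ now be the bound variables, and let
$x_1,\dots,x_d$ be the integer variables in $X$. Let $\theta$ be the packing
substitution for $B=\beta(\|\varphi\|)$ and put $\psi=\varphi\theta$. There are
$\max(d,1)\le|X|$ variables $\vec z$. Each $\theta(y_i)$ has size $O(K^2)$, so
$\psi$ can be computed in polynomial time.

As $\psi$ arises by instantiating $\vec y$, the formula $\exists\vec z.\ \psi$
implies $\exists\vec y.\ \varphi$. Conversely, fix values for $X$ that satisfy
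$\exists\vec y.\ \varphi$, and take $q$, $M$ and $b$ from
Lemma~\ref{lem:witness}. Put $M_{i0}=b_i$. In two's complement, each $M_{ij}$
with $0\le j\le d$ equals $\sum_{h=0}^B c_h\varepsilon_{ijh}$ for suitable
$\varepsilon_{ijh}\in\{0,1\}$. Choose
\[
z_1=2^K\lfloor x_1/q\rfloor+\sum_{i,j,h}\varepsilon_{ijh}2^{\#(i,j,h)},
\qquad z_j=\lfloor x_j/q\rfloor\quad(2\le j\le d),
\]
where the first summand is omitted if $d=0$. Then $\bit_{\#(i,j,h)}(z_1)$ holds
iff $\varepsilon_{ijh}=1$, and $w_j$ has the value $\lfloor x_j/q\rfloor$ for
$1\le j\le d$. Thus $\theta(\vec y)$ has the value $M\lfloor x/q\rfloor+b$, and
$\psi$ is true.
\end{proof}

Applying this transformation to its own output after every rewrite step could
make the polynomial overheads compound. The commutation theorem
of~\cite{TSNA25} shows that there is no need to do so.

\begin{corollary}
\label{cor:sequence}
Fix a finite LCTRS with left-linear and left-value-free rules, and a satisfiable
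constrained term $\cs_0$. For every sequence $\cs_0\to\dots\to\cs_n$ of most
general steps there are terms $\ct_i\sim\cs_i$ with
$\ct_i\to\cdot\sim\ct_{i+1}$ for $i<n$, such that each $\ct_i$ has at most as
many bound as logical variables and has a constraint of size polynomial in $n$.
\end{corollary}

\begin{proof}
Every function symbol or value in the term part of $\cs_i$ occurs in $\cs_0$ or
in one of the finitely many rules. Each step adds a guard in which variables are
replaced by variables or by such values. Hence the constraint of $\cs_i$ has
size $O(i+1)$. Obtain $\ct_i$ from $\cs_i$ by Theorem~\ref{thm:upper}, ignoring
the logical variables that do not occur in the constraint. The steps
$\ct_i\to\cdot\sim\ct_{i+1}$ exist by~\cite[Theorem~8.7]{TSNA25}, which states
that ${\sim}\cdot{\to}\subseteq{\to}\cdot{\sim}$ for such rules.
\end{proof}

\section{Reducts of Shift-and-Add Multiplication}
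\label{sec:mul}

We now formalize Example~\ref{ex:hard}. We use a term symbol
$\mul\colon\m{Int}^4\to\m{Int}$, and we write $\langle t_1,\dots,t_d\rangle$ for
a list of integer terms built with constructors $\m{cons}$ and $\m{nil}$.

\begin{definition}[Multiplication System]
The LCTRS $\xR$ consists of the rules
\begin{align*}
\rho_1\colon\quad \mul(i,m,y,z)&\to z\quad[\,i\le0\,],\\
\rho_2\colon\quad \mul(i,m,y,z)&\to\mul(i',m',y',z')\quad
[\,1\le i\land i=i'+1\land y'=2\cdot y\land\chi\,],
\end{align*}
where $\chi$ is $(m=2\cdot m'\land z'=z)\lor(m=2\cdot m'+1\land z'=z+y)$.
\end{definition}

Both rules are left-linear and left-value-free, and they use neither $\ite$ nor
$\m{div}$. Every redex has only values as arguments and has exactly one
contractum, so $\xR$ is confluent on terms. It is also terminating: each step
either decreases the number of non-value symbols, or keeps that number and
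decrements one positive counter $i$. Induction on $n\ge0$ shows that, for all
integers $m,y,z$, the only maximal rewrite sequence from $\mul(n,m,y,z)$ is
\begin{equation}
\label{eq:mul}
\mul(n,m,y,z)\to^{n+1}z+(m\bmod 2^n)\,y ,
\end{equation}
where the right-hand side denotes a value.

\begin{definition}[Start Terms and Results]
For $d,n\ge1$, let
\[
\cs_{d,n}=\Pi X.\ \langle\mul(n,m,y_1,z_1),\dots,\mul(n,m,y_d,z_d)\rangle~
\Bigl[\,0\le m\land\bigwedge_{j=1}^d z_j=2\cdot y_j\Bigr],
\]
where $X$ contains all the variables. A \emph{result} of $\cs_{d,n}$ is a
constrained term without $\mul$ that is obtained from $\cs_{d,n}$ by any
sequence of most general steps with $\xR$, original steps with $\xR$, and
equivalence transformations. Moreover, let
\[
S_{d,n}=\bigcup_{c=2}^{2^n+1}c\,\ZZ^d .
\]
\end{definition}

\begin{lemma}[Characterization of Results]
\label{lem:results}
\leavevmode
\begin{enumerate}
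\item A result of $\cs_{d,n}$ with a constraint of size $O(dn)$ is reached by
$d(n+1)$ most general steps.
\item Every result of $\cs_{d,n}$ has the form
$\Pi\{x_1,\dots,x_d\}.\ \langle x_1,\dots,x_d\rangle~[\exists\vec y.\ \varphi]$,
where the variables $x_j$ are distinct and $\exists\vec y.\ \varphi$ defines
$S_{d,n}$. In particular, all results are equivalent.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Throughout the sequence, the arguments of each $\mul$ are values or logical
variables, and the first argument has the same value in all instances. If this
value is positive, the guard of $\rho_2$ can be solved for $i',m',y',z'$
whatever $m,y,z$ are, so $\rho_2$ applies. If it is $0$, then $\rho_1$ applies.
Each list element therefore takes $n+1$ steps. The first of them adds a conjunct
of size $O(\log(n+1))$, and the others add conjuncts of constant size.

(2) Let $\ct$ be a result. By Lemma~\ref{lem:instances}(2), it has instances,
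and all of them are reducts of ground terms. Hence they are ground, so all
variables in the term part of $\ct$ are logical, and no instance contains
$\mul$. By~\eqref{eq:mul}, an instance of $\cs_{d,n}$ has exactly one reduct
without $\mul$, namely $\langle cy_1,\dots,cy_d\rangle$ with
$c=2+(m\bmod2^n)$. Using Lemma~\ref{lem:instances}(2) again, we obtain
$\Inst(\ct)=\{\langle x_1,\dots,x_d\rangle\mid x\in S_{d,n}\}$. The term part of
$\ct$ is thus a list of $d$ values or logical variables. These are distinct
variables because $2\ZZ^d\subseteq S_{d,n}$.
\end{proof}

On a suitable residue class, membership in $S_{d,n}$ depends on a single prime.

\begin{definition}[Isolated Prime]
A set $S\subseteq\ZZ^d$ \emph{isolates} a prime $p$ if there are $a\in\ZZ^d$ and
an integer $W\ge1$ such that $S\cap(a+W\ZZ^d)=a+pW\ZZ^d$.
\end{definition}

\begin{lemma}
\label{lem:isolates}
The set $S_{d,n}$ isolates every prime $p\le2^n$.
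\end{lemma}

\begin{proof}
A vector lies in $S_{d,n}$ iff some prime up to $2^n+1$ divides all its
coordinates. Let $W$ be the product of these primes other than $p$, and let
$a=(p,0,\dots,0)$. No prime factor of $W$ divides the first coordinate of
$a+Wu$. Therefore $a+Wu\in S_{d,n}$ iff $Wu\in p\ZZ^d$, that is, iff
$u\in p\ZZ^d$.
\end{proof}

\section{Optimality of the Number of Bound Variables}
\label{sec:lower}

In this section we show that Theorem~\ref{thm:upper} cannot be improved by even
one variable. We begin with the shape of the solution set of a constraint. Given
a list of $N$ integer variables that includes those of $\varphi$, let
$\Sol(\varphi)\subseteq\ZZ^N$ be the set of their valuations that satisfy
$\varphi$ for some values of the Boolean variables. The following lemma is
proved in the appendix.

\begin{lemma}[Cell Decomposition]
\label{lem:cells}
Let $\varphi$ be a constraint and $Q=Q(\varphi)$.
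\begin{enumerate}
\item The set $\Sol(\varphi)$ is a finite union of \emph{cells}
$\{z\in a'+Q\ZZ^N\mid A'z\le b'\}$ with integral $a'$, $A'$ and $b'$.
\item Suppose that $\varphi$ contains no $\ite$ and has $m$ distinct
comparisons. Then there is a matrix $A\in\ZZ^{m\times N}$, whose rows have
$1$-norm at most $4^{\|\varphi\|}$, such that the cells can be chosen with every
row of every $A'$ being a row of $A$ or of $-A$.
\end{enumerate}
\end{lemma}

The next lemma is the key to the lower bound. With fewer than $d$ bound
variables, two different points of the defined set must share a witness, and the
constraint then also accepts suitable points between them.

\begin{lemma}[Cost of an Isolated Prime]
\label{lem:prime}
Let $\exists\vec y.\ \varphi$ define a set $S\subseteq\ZZ^d$ that isolates the
prime $p$. If $\vec y$ contains $k<d$ integer variables, and any number of
Boolean variables, then $p^{d-k}$ divides $Q(\varphi)$.
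\end{lemma}

\begin{proof}
We first show that $p$ divides $Q=Q(\varphi)$. Suppose that it does not. Take
$a$ and $W$ with $S\cap(a+W\ZZ^d)=a+pW\ZZ^d$, and decompose
$\Sol(\varphi)\subseteq\ZZ^{d+k}$ into cells by Lemma~\ref{lem:cells}(1).

For $T\ge1$, consider the $T^d$ points $x=a+pWu$ with $u\in\{1,\dots,T\}^d$. All
of them lie in $S$. By Lemma~\ref{lem:witness}, there is a constant $C$,
independent of $T$, such that each of them has a witness $y\in\ZZ^k$ with
entries in $[-CT,CT]$. Assign to $x$ such a witness $y$ and a cell that contains
$(x,y)$. There are only $O(T^k)$ pairs of a witness and a cell. Since $k<d$, for
large $T$ two distinct points $x$ and $x'$ are assigned the same $y$ and the
same cell.

Let $e$ be the largest integer with $x'-x\in p^eW\ZZ^d$. Then $e\ge1$. Put
\[
x''=x+\frac{x'-x}{p^e}.
\]
By the choice of $e$, the point $x''$ lies in $a+W\ZZ^d$ but not in $a+pW\ZZ^d$.
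Hence $x''\notin S$. On the other hand, $x'-x\in Q\ZZ^d$, because $(x,y)$ and
$(x',y)$ lie in one cell. As $p$ does not divide $Q$, also $x''-x\in Q\ZZ^d$.
Moreover, $(x'',y)$ lies on the segment between $(x,y)$ and $(x',y)$, so it
satisfies the inequalities of the cell. Thus $(x'',y)$ belongs to the cell, and
$x''\in S$. This is a contradiction.

Now let $g$ be the number of distinct subterms $t\dv c$ of $\varphi$ such that
$p$ divides $c$. Replace each of them by a new bound integer variable $v$, and
add the conjunct $c\cdot v\le t'\land t'\le c\cdot v+(c-1)$, where $t'$ is $t$
after the same replacement. The new formula still defines $S$. It has $k+g$
bound integer variables, and none of its divisors is a multiple of $p$. By the
first part of the proof, $k+g\ge d$. Since $p^g$ divides $Q(\varphi)$, the claim
follows.
\end{proof}

We can now prove the main result. Recall that every result of $\cs_{d,n}$ has
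exactly $d$ logical variables.

\begin{theorem}[Threshold for Bound Variables]
\label{thm:threshold}
Let $d,n\ge1$.
\begin{enumerate}
\item If a result of $\cs_{d,n}$ has $k<d$ bound integer variables, then its
constraint $\varphi$ satisfies $\|\varphi\|\ge(d-k)\,2^{n-1}$.
\item For every $0\le k\le d$ there is a result of $\cs_{d,n}$ with $k$ bound
variables whose constraint $\varphi$ satisfies
$|\varphi|=O((d-k)\,2^n+kn^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Lemmas~\ref{lem:results}, \ref{lem:isolates} and~\ref{lem:prime}, the
number $Q(\varphi)$ is divisible by $p^{d-k}$ for every prime $p\le2^n$. The
claim follows from Proposition~\ref{prop:primes} and~\eqref{eq:Q}.

(2) By Lemma~\ref{lem:results}, it suffices to define $S_{d,n}$. Let $P$ be the
set of primes up to $2^n+1$, so that $|P|=O(2^n/n)$. For $k=0$, take
$\bigvee_{p\in P}\bigwedge_{j=1}^d x_j\bmod p=0$.

For $k\ge1$, we use bound variables $z_1,\dots,z_k$ and the terms
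$\mu=z_1\bmod2^{n+1}$, $w_1=z_1\dv2^{n+1}$, and $w_j=z_j$ for $2\le j\le k$.
The values of $(\mu,w_1,\dots,w_k)$ range over all of
$\{0,\dots,2^{n+1}-1\}\times\ZZ^k$. The constraint
\[
\bigwedge_{j=1}^k\ x_j=\sum_{h=0}^{n}\ite\bigl(\bit_h(z_1),\,2^h\cdot w_j,\,0\bigr)
\]
has size $O(kn^2)$ and expresses $x_j=\mu w_j$ for $j\le k$. If $k=d$, we
conjoin $2\le\mu\land\mu\le2^n+1$. If $k<d$, we conjoin
\[
\bigvee_{p\in P}\Bigl(\mu=p\land\bigwedge_{j=k+1}^d x_j\bmod p=0\Bigr),
\]
which has $O(2^n/n)$ disjuncts of size $O((d-k)n)$.
\end{proof}

\begin{remark}
Up to a constant factor, the lower bound survives the addition of any finite set
of Presburger-definable theory symbols, such as $\max$ or absolute value.
By~\cite[Theorem~3.3]{ABCZ25}, every Presburger-definable function is a
composition of affine functions, maximum, an equality test and divisions by
constants. Hence each new symbol is given by a fixed term of our theory, with
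truth values encoded as $0$ and $1$. Unfolding these terms adds no variables and
multiplies the shared size by at most a constant.
\end{remark}

\section{Rewriting Combined with Generalization}
\label{sec:gen}

To prove that all instances of a constrained term reach a goal, one may replace
intermediate terms by generalizations. Rewriting induction, for example, drops
parts of constraints~\cite{FKN17}. The results of $\cs_{d,n}$ have the trivial
generalization with constraint $\m{true}$, so
Theorem~\ref{thm:threshold} says nothing about such proofs. We now add a second
phase to the computation that depends on the divisibility information.

\begin{definition}[Testing System]
For $d\ge1$, the LCTRS $\xR_d$ extends $\xR$ by the rules
\begin{align*}
\rho_3\colon\quad \m{test}(i,m,x_1,\dots,x_d)&\to\m{cmp}(x,\mul(i,m,y,e))\quad
\Bigl[\,1\le e\land e+1\le m\land\bigvee_{j=1}^d x=x_j\Bigr],\\
\rho_4\colon\quad \m{cmp}(x,x')&\to\m{ok}\quad[\,\neg(x=x')\,],
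\end{align*}
where $\m{test}$, $\m{cmp}$ and $\m{ok}$ are term symbols with a new result
sort. For $n\ge2$, let
\[
\cu_{d,n}=\Pi X.\ \m{test}(n,m,\mul(n,m,y_1,0),\dots,\mul(n,m,y_d,0))~
[\,2\le m\land m\le2^n-1\,],
\]
where $X$ contains all the variables. A \emph{derivation of $\m{ok}$} is a
sequence of most general steps with $\xR_d$ and generalizations that leads from
$\cu_{d,n}$ to a constrained term whose only instance is $\m{ok}$.
\end{definition}

Equivalence transformations are generalizations, so they are allowed anywhere in
a derivation.

\begin{theorem}[Lower Bound under Generalization]
\label{thm:generalization}
Let $d\ge1$ and $n\ge2$. There is a derivation of $\m{ok}$ that consists of
$(d+1)(n+1)+2$ most general steps. Every derivation of $\m{ok}$ contains a
constrained term with at most $d+2$ logical variables whose constraint $\varphi$
and number $k$ of bound integer variables satisfy
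\[
k\ge d\qquad\text{or}\qquad\|\varphi\|\ge(d-k)\,2^{n-1}.
\]
\end{theorem}

\begin{proof}
As in Lemma~\ref{lem:results}(1), the $d$ occurrences of $\mul$ are evaluated in
$d(n+1)$ steps. Then $\rho_3$ applies because $m\ge2$, and $n+1$ further steps
evaluate the new occurrence of $\mul$. By Lemma~\ref{lem:instances}(1)
and~\eqref{eq:mul}, every instance now has the form $\m{cmp}(my_j,\,e+my)$ with
$0<e<m$. Hence $\rho_4$ applies.

Now consider any derivation of $\m{ok}$. Backward induction, using
Lemma~\ref{lem:instances}(1), shows that every instance of every term in it
rewrites to $\m{ok}$. Forward induction shows that, until the first step at the
root, every instance of $\cu_{d,n}$ rewrites by steps below the root to an
instance of the current term. In particular, some step takes place at the root.
Let $\ct$ be the term to which the first such step is applied. Its rule is
$\rho_3$, so the term part of $\ct$ is $\m{test}(t_0,t_1,\dots,t_{d+1})$, where
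each $t_j$ is a value or a logical variable.

By the forward property and~\eqref{eq:mul}, $\ct$ has the instances
$\m{test}(n,c,x_1,\dots,x_d)$ for all $2\le c<2^n$ and $x\in c\ZZ^d$. It follows
that $t_1,\dots,t_{d+1}$ are distinct variables, and that $t_0$ is the numeral
$n$ or yet another variable. Let $p\le2^n$ be a prime, so that $p<2^n$, and put
\[
S=\{x\in\ZZ^d\mid\m{test}(n,p,x_1,\dots,x_d)\in\Inst(\ct)\}.
\]
We have just seen that $p\ZZ^d\subseteq S$. Suppose that some $x\in S$ has a
coordinate $x_j=e+py$ with $0<e<p$. By Lemma~\ref{lem:instances}(1), the term
after $\ct$ in the derivation has the instance $\m{cmp}(x_j,\mul(n,p,y,e))$. Its
only normal form is $\m{cmp}(x_j,x_j)$, which contradicts the backward property.
Therefore $S=p\ZZ^d$, and $S$ isolates $p$ with $a=0$ and $W=1$.

Let $\exists\vec y.\ \varphi$ be the existential constraint of $\ct$. Obtain
$\varphi_p$ from $\varphi$ by substituting $p$ for $t_1$, and $n$ for $t_0$ if
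it is a variable. Then $\exists\vec y.\ \varphi_p$ defines $S$, and
$Q(\varphi_p)$ divides $Q(\varphi)$. If $k<d$, Lemma~\ref{lem:prime} shows that
$p^{d-k}$ divides $Q(\varphi)$. This holds for all primes $p\le2^n$, so
Proposition~\ref{prop:primes} and~\eqref{eq:Q} give the bound.
\end{proof}

\section{Constraints without If-Then-Else and Total Size}
\label{sec:noite}

The packing substitution relies on $\ite$. In this section we show that it has
to: without $\ite$, no number of bound variables that depends only on the number
of logical variables gives polynomial size. The same estimate bounds the size of
arbitrary constraints from below.

\begin{lemma}
\label{lem:count}
Let $\exists\vec y.\ \varphi$ define $S_{1,n}$, where $\varphi$ contains no
$\ite$ and $\vec y$ contains $k$ integer variables. Then $L=\|\varphi\|$
satisfies
\[
2^{n-1}\le L+2Lk\binom{L}{k}.
\]
\end{lemma}

\begin{proof}
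Let $Q=Q(\varphi)$. Take the cells of $\Sol(\varphi)\subseteq\ZZ^{1+k}$ and the
matrix $A$ from Lemma~\ref{lem:cells}(2). Let $A_y\in\ZZ^{m\times k}$ consist of
the columns of $A$ for the bound variables. Let $\Gamma$ be the product of the
absolute values of all nonzero subdeterminants of $A_y$, where the empty
submatrix has determinant $1$. We claim that every prime $p\le2^n$ divides
$Q\Gamma$.

By Lemma~\ref{lem:isolates}, there are $a$ and $W$ with
$S_{1,n}\cap(a+W\ZZ)=a+pW\ZZ$. As there are finitely many cells, one of them
contains points $(x,y)$ with $x\in a+pW\ZZ$ and $x$ arbitrarily large. Let
$A'_xx+A'_yy\le b'$ be its inequalities. Since $x$ is unbounded from above on
this polyhedron, the polyhedron has a recession direction $(1,h)$. In other
words, the system $A'_yh\le-A'_x$ has a rational solution. A minimal face of its
solution set is the affine space obtained by turning some of the inequalities
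into equations and dropping the others~\cite[Theorem~8.4]{S86}. Cramer's rule
therefore gives a solution $h$ such that $\delta h$ is integral, where $\delta$
is the absolute value of a nonzero subdeterminant of $A'_y$. The rows of $A'_y$
are rows of $A_y$ up to sign, so $\delta$ divides $\Gamma$.

Take a point $(x,y)$ of the cell with $x\in a+pW\ZZ$. Then
$(x,y)+WQ\delta\,(1,h)$ lies in the cell too. Hence $x+WQ\delta$ belongs to
$S_{1,n}\cap(a+W\ZZ)=a+pW\ZZ$, and so $p$ divides $Q\delta$. This proves the
claim.

The matrix $A_y$ has $\sum_j\binom mj\binom kj=\binom{m+k}{k}$ square
submatrices. Here $m+k\le L$, because the comparisons and the bound variables
are distinct subterms of $\varphi$. Each subdeterminant is bounded by the
product of the $1$-norms of its rows, and hence by $4^{Lk}$. Thus
$\log_2(Q\Gamma)\le L+2Lk\binom Lk$, whereas the claim and
Proposition~\ref{prop:primes} give $\log_2(Q\Gamma)\ge2^{n-1}$.
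\end{proof}

\begin{theorem}[Trade-Off without If-Then-Else]
\label{thm:tradeoff}
Let $n\ge1$.
\begin{enumerate}
\item If a result of $\cs_{1,n}$ has $k$ bound integer variables and its
constraint $\varphi$ contains no $\ite$, then
$\|\varphi\|\ge2^{(n-3)/(k+1)}$.
\item For every $1\le k\le n$ there is a result of $\cs_{1,n}$ with $k$ bound
variables whose constraint contains neither $\ite$ nor $\m{div}$ and has size
$O(n2^{n/k})$.
\end{enumerate}
In particular, without $\ite$, $\Theta(n/\log n)$ bound variables are necessary
and sufficient for size polynomial in $n$.
\end{theorem}

\begin{proof}
(1) Let $L=\|\varphi\|$. Since $k\binom Lk\le L^k$, Lemmas~\ref{lem:results}
and~\ref{lem:count} give $2^{n-1}\le3L^{k+1}$. Hence $L^{k+1}\ge2^{n-3}$.

(2) Write $n=n_1+\dots+n_k$ with $1\le n_j\le\lceil n/k\rceil$. Use the bound
variables $y,u_1,\dots,u_{k-1}$, and let $u_0$ and $u_k$ stand for the terms $0$
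and $x+(-2)\cdot y$. Consider the constraint
\[
\bigwedge_{j=1}^k\ \bigvee_{0\le c<2^{n_j}} u_j=2^{n_j}\cdot u_{j-1}+c\cdot y .
\]
By Horner's rule, it can be solved for $u_1,\dots,u_{k-1}$ iff $x-2y=c'y$ for
some $0\le c'<2^n$. Its existential closure over the bound variables therefore
defines $S_{1,n}$. Its size is $O(\sum_j n_j2^{n_j})=O(n2^{n/k})$.

Finally, polynomial size forces $k=\Omega(n/\log n)$ by~(1), and
$k=\lceil n/\log_2n\rceil$ gives size $O(n^2)$ by~(2).
\end{proof}

\begin{theorem}[Optimality of the Unsimplified Constraint]
\label{thm:linear}
The constraint $\varphi$ of every result of $\cs_{1,n}$ satisfies
$\|\varphi\|\ge(n-1)/24$, whatever its number of bound variables. The result
reached by $n+1$ most general steps has a constraint of size $O(n)$.
\end{theorem}

\begin{proof}
The second statement is Lemma~\ref{lem:results}(1). For the first, replace each
distinct subterm $\ite(\chi,t,u)$ of $\varphi$ by a new bound variable $v$, and
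add the conjunct $(\chi'\land v=t')\lor(\neg\chi'\land v=u')$, where the primes
indicate the same replacement. Each $\ite$ is exchanged for at most eight
symbols of weight $1$. We obtain a definition of $S_{1,n}$ without $\ite$ whose
shared size $L$ is at most $8\|\varphi\|$. Lemma~\ref{lem:count} gives
$2^{n-1}\le3L^2\,2^L\le2^{3L}$, and hence $24\|\varphi\|\ge3L\ge n-1$.
\end{proof}

The start term $\cs_{1,n}$ has size $O(\log(n+1))$, and every term in its most
general rewrite sequence has at most four logical variables. So the linear
growth is caused by the number of steps alone, in contrast to
Example~\ref{ex:easy}.

\section{Related Work}
\label{sec:related}

Existentially constrained terms and their equivalence were studied
in~\cite{TSNA25b}, and most general rewriting was introduced in~\cite{TSNA25}.
The latter paper notes the growth of constraints and leaves simplification
aside. Aoto, Nishida and Sch\"opf~\cite{ANS26} characterize most general steps
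by sets of instances and compare them with partial rewriting. We know of no
earlier bounds on what equivalence transformations can achieve for these terms.

The closest technical work concerns Presburger arithmetic. Haase, Krishna,
Madnani, Mishra and Zetzsche~\cite{HKMMZ24} eliminate a block of existential
quantifiers in exponential time. They show that this blow-up is unavoidable by
means of short formulas that define sets of doubly exponential period. Akshay,
Balasubramanian, Chakraborty and Zetzsche~\cite{ABCZ25} carry the period
argument over to circuits with conditionals and divisions, in order to bound the
size of Skolem functions. They also prove that division by a prime cannot be
expressed by divisions by other primes. The case $d=1$, $k=0$ of
Lemma~\ref{lem:prime} and Theorem~\ref{thm:threshold} is in essence due to these
two papers, and our example is a $d$-dimensional version of their construction.
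The period alone cannot locate the threshold, because a single bound variable
already defines $S_{1,n}$ in size $O(n^2)$. Our results cover every $k<d$ and,
without if-then-else, every $k$.

For the upper bound, the closest result is~\cite[Theorem~3.1]{HKMMZ24}. It uses
Proposition~\ref{prop:param} to make all quantifiers bounded in polynomial time,
at the price of polynomially many quantified variables and of non-linear atoms.
Theorem~\ref{thm:upper} starts from the same proposition, but stays within
linear arithmetic and minimizes the worst-case number of variables. Bitwise
multiplication is a standard device there, as is the packing of several bounded
integers into one; see, e.g.,~\cite{HKMMZ24,NP17}.

Trade-offs between size and the number of integer variables are also known for
mixed-integer extended formulations. Cevallos, Weltge and
Zenklusen~\cite{CWZ18} show, for instance, that formulations of the matching
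polytope of subexponential size need $\Omega(n/\log n)$ integer variables. These
formulations are conjunctions, may use real variables, and only have to describe
a convex hull. Our constraints have arbitrary Boolean structure and must define
a set exactly. The convex hull of $S_{d,n}$ is the whole space, so the two kinds
of bounds measure different things.

\section{Conclusion}
\label{sec:conclusion}

We have determined how far equivalence transformations can reduce the bound
variables that most general rewriting accumulates. Over linear integer
arithmetic with if-then-else and division by constants, their number can always
be brought down to the number of logical variables in polynomial time. One
variable fewer can cost exponential size, already for a terminating and
confluent system of two rules, and generalization does not always avoid this
cost. Without if-then-else, a single logical variable can require a nearly
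linear number of bound variables for polynomial size. In terms of total size,
postponing all equivalence transformations is optimal up to a constant factor in
the worst case.

These are worst-case results about the representation of constraints. We do not
claim that packed constraints are easier for SMT solvers. The lower bounds also
depend on linearity: if remainders with a variable modulus are allowed, then one
bound variable defines $S_{d,n}$ in size $O(d+n)$. It remains open where the
threshold lies for other theories used in LCTRS tools, such as linear real
arithmetic.

\appendix

\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:instances}]
(1) We use the notation from the definition of a most general step and put
$E=\Var(r,\pi)\setminus\Var(\ell)$. Let $s\sigma$ be an instance of $\cs$.
Neither $\vec y$ nor the variables of $\rho$ occur in $s$, so we may change
$\sigma$ on them. Choose values for $\vec y$ that make $\varphi\sigma$ true. The
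subterm of $s\sigma$ at $\nu$ is $\ell\gamma\sigma$, and $x\gamma\sigma$ is a
value for each $x\in\Var(\ell)\cap Z$. The applications of $\rho$ at $\nu$
therefore correspond to the assignments of values to $E$ that, together with
$\sigma$, make $\pi\gamma$ true. At least one such assignment exists, by the
validity condition of the step. Take any of them and let $\sigma$ agree with it
on $E$. The reduct is then $t\sigma$. As $\sigma$ is $Y$-valued and makes
$\varphi\land\pi\gamma$ true, this is an instance of $\ct$.

Conversely, let $t\sigma$ be an instance of $\ct$. Change $\sigma$ on $\vec w$
to values that make $\varphi\land\pi\gamma$ true. Give arbitrary values to the
variables of $X$ that occur neither in $t$ nor in $\vec w$. This does not affect
$t\sigma$, and $\sigma$ is now $(X\cup E)$-valued. Hence $s\sigma$ is an
instance of $\cs$ that rewrites to $t\sigma$ by $\rho$ at $\nu$.

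(2) The property is preserved by composition, so it suffices to check single
steps. It is trivial for equivalence transformations and follows from~(1) for
most general steps. For an original step $s~[\varphi]\to t~[\varphi]$, the
instances of the two sides are the terms $s\sigma$ and $t\sigma$, where $\sigma$
is $\Var(\varphi)$-valued and makes $\varphi$ true. For each such $\sigma$, the
term $x\tau\sigma$ is a value for all $x\in Z$, and $\pi\tau\sigma$ is true.
Thus $s\sigma$ rewrites to $t\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
A \emph{case} $\kappa$ assigns a truth value to each Boolean variable and, for
each comparison of terms $t$ and $u$ in $\varphi$, a sign in $\{-,0,+\}$ to
$t-u$. A case determines a truth value for every Boolean subterm. For an integer
subterm $t$, let $t^\kappa$ be obtained by replacing every $\ite$, recursively,
by the branch that $\kappa$ selects.

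Give the Boolean variables their values from $\kappa$, and let $z\in\ZZ^N$. Then
all differences $t-u$ have the prescribed signs at $z$ iff all differences
$t^\kappa-u^\kappa$ do. Indeed, either condition implies, by induction on
subterms, that every integer subterm $t$ has the value of $t^\kappa$ and that
every Boolean subterm has the truth value determined by $\kappa$. Consequently,
$\Sol(\varphi)$ is the union, over the cases $\kappa$ that make $\varphi$ true,
of the sets of points at which all $t^\kappa-u^\kappa$ have the prescribed
signs.

Fix $\kappa$. Define a rational linear form $\lambda_t$ for each integer subterm
$t$ by
\[
\lambda_{z_i}(v)=v_i,\quad \lambda_c=0,\quad
\lambda_{t+u}=\lambda_t+\lambda_u,\quad
\lambda_{c\cdot t}=c\lambda_t,\quad
\lambda_{t\dv c}=\lambda_t/c,
\]
and let the form of an $\ite$-term be that of the selected branch. If $u$ is a
subterm of $t$, then $Q(u)$ divides $Q(t)$. Moreover, $Q(t\dv c)=c\,Q(t)$.
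Hence, by induction, $Q(t)\lambda_t$ has integer coefficients. A second
induction shows
\[
t^\kappa(z+Qv)=t^\kappa(z)+Q\lambda_t(v)\qquad\text{for all }z,v\in\ZZ^N .
\]
The only case that needs an argument is a subterm $t\dv c$. There $c\,Q(t)$
divides $Q$, so $Q\lambda_t(v)$ is a multiple of $c$ and can be moved out of the
floor.

Thus, on a residue class $a'+Q\ZZ^N$, the function $Q\,(t^\kappa-u^\kappa)$
equals the integer linear form $Q(\lambda_t-\lambda_u)$ plus an integer
constant. Its prescribed sign is expressed by requiring it to be at most $-1$,
equal to $0$, or at least $1$. Taking all cases that make $\varphi$ true and all
$a'\in\{0,\dots,Q-1\}^N$ proves~(1).

For~(2), the forms $\lambda_t$ do not depend on $\kappa$ if $\varphi$ contains
no $\ite$. Let the rows of $A$ be the forms $Q(\lambda_t-\lambda_u)$ of the $m$
comparisons. By induction, the $1$-norm of $\lambda_t$ is at most $2^{\|t\|}$:
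an addition at most doubles the larger norm of its arguments, a multiplication
by $c$ multiplies the norm by $|c|$, and a division does not increase it. As for
addition, $\lambda_t-\lambda_u$ has $1$-norm at most $2^{\|\varphi\|}$. Together
with~\eqref{eq:Q}, this gives the bound $4^{\|\varphi\|}$.
\end{proof}

\end{document}
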